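# Shared Replay driven by Curiosity: Exponentially Many Active Learners for Nearly the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that curiosity, understood as sampling where the reducible prediction error is large, can stand in for every stable exploration strategy at once. We are given $M$ black-box active learners, each of which wants $n$ adaptively chosen samples of an unknown bounded process. Running them all takes $Mn$ samples. Our procedure, SHAred REplay driven by Curiosity (SHARE.C), takes $\widetilde O(n+\ln(M)/\varepsilon)$ samples and matches the quadratic loss of the best one, up to a factor $1+\eta$ and an additive $\varepsilon$. No regularity of the process is assumed. The benchmark learner need only tolerate imputed answers on a set where the imputation error is small. For learners with i.i.d. designs, an ordinary agnostic guarantee is enough, so experimental designs can be aggregated at nearly the same price as estimators. Three lower bounds complete the result: the additive term is necessary, the bound fails if one can choose regions but not points, and for adaptive learners an ordinary agnostic guarantee is not enough.

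## 1 Introduction

Work on intrinsic motivation (see Baranes and Oudeyer [2009], Schmidhuber [2010]) rests on the hope that one generic drive can replace exploration strategies tailored to each environment. We give a quantitative version of this claim and prove it.

**Motivation.** Maillard [2012] gave a regret analysis of curiosity-driven sampling for a known partition of the space, under a generative model, and asked how to do without each of these two assumptions. The first question is a case of a general circularity. Where to sample depends on the model, and choosing the model requires samples. Sugiyama and Rubens [2008] describe this as a dilemma between active learning and model selection. Passive learning has no such dilemma: all candidates train on the same data, and choosing among $M$ of them costs $O(\ln(M)/\varepsilon)$ more samples (Tsybakov [2003]). Active candidates ask for different data, and van Tulder and Loog [2022] argue that actively collected samples cannot be universally reused.

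Active learners have been combined with empirical success by Baram et al. [2004], Ali et al. [2014] and Hsu and Lin [2015]. Existing guarantees are of a different kind from the passive one.

- Fermín and Ludeña [2012] select a linear model and a design together. Their bound contains inverse powers of the smallest sampling probability.
- Agarwal et al. [2017] combine stable bandit algorithms at a price polynomial in $M$.
- For a class of binary classifiers, Price and Zhou [2023] compete with the optimal learner up to a multiplicative factor equal to the log-covering number of the class.

We know of no earlier method that combines black-box active learners at an additive price logarithmic in $M$.

**Contribution.** We give such a method (Theorem 1). All learners are replayed on one shared sample, and requests that the sample cannot serve are answered by the current predictor. The key fact is that a sample distributed like the squared error of this predictor serves *every* learner, except on a set that carries little of the error. The learners may be fully adaptive, and the library may be countably infinite. For i.i.d. designs, this resolves the dilemma up to logarithmic factors, for bounded outputs and arbitrary function classes (Corollary 1). Theorem 2 gives the limits. In particular, agnostic active learnability is *not* closed under unions at this price, and the generative model cannot be weakened to region selection.

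Several ingredients are borrowed. The replay is the soft local time coupling of Popov and Teixeira [2015]. The design update is a greedy mixture step, as in Li and Barron [1999]. The error estimate is a form of Levin's work investment strategy (see Goldreich [2017]). Labeling where a model errs and trusting it elsewhere underlies the active inference of Zrnic and Candès [2024]. Reducible error is used as an intrinsic reward by, for instance, Bhaskara and Wang [2026]. Viteri et al. [2026] judge exploration by its ability to simulate other policies, and show that raw prediction error can fail their criterion.

**Outline.** Section 2 defines the problem and Section 3 states the assumptions. Section 4 describes SHARE.C, and Section 5 gives the upper and lower bounds. All proofs are in the appendix.

## 2 Setting: Competing with a library of active learners

Let $\mathcal X$ be a Polish space with a probability measure $P$, and let $\mathcal Y\subset\mathbb R^d$. An unknown process $\nu$ gives each $x\in\mathcal X$ a distribution $\nu(x)$ on $\mathcal Y$, with mean $\mu(x)$. A *predictor* is a map $g:\mathcal X\to\mathcal Y$. We write
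$$L(g;S)\stackrel{\rm def}=\int_S\|g-\mu\|^2\,dP,\qquad L(g)\stackrel{\rm def}=L(g;\mathcal X),$$
and use $\|\cdot\|_P$ for the $L^2(P)$ norm. One may think of $\mathcal X$ as a state-action space and of $g$ as a model of the dynamics.

**Learners** A learner with budget $n$ holds a random seed. At each step $t\le n$, it uses its seed and past observations to choose a probability density $q_t$ with respect to $P$. It then observes $X_t\sim q_t$ and an answer $Y_t\sim\nu(X_t)$. At the end it returns a predictor $g$. On a finite space with positive masses, this covers every query rule.

**Imputation and stability** A *censor* fixes a predictor $h$. Before each $X_t$ is drawn, it chooses a set $S_t\supset S_{t-1}$, with $S_0=\emptyset$. This choice may depend on $\nu$, the learner's seed, the past observations and the censor's own independent coins. If $X_t\in S_t$, the learner receives $h(X_t)$ in place of a sample. The censor has *cost* $c$ if $L(h;S_n)\le c$ almost surely.

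**Definition (Stable loss)** For $\kappa\ge1$, the stable loss $R_\kappa(\mathcal A)$ of a learner $\mathcal A$ on $\nu$ is the least $r\ge0$ such that, for every $c\ge 0$ and every censor of cost $c$,
$$\mathbb P\big(L(g)\le r+\kappa c\big)\ge 1/2 .$$

This quantity is defined for every learner and every process. It is small when the learner is accurate on $\nu$ and amplifies imputation errors by a factor at most $\kappa$.

**Goal** We are given a finite or countable library of learners $\mathcal A_i$ with budget $n$, and weights $\pi_i>0$ with $\sum_i\pi_i\le1$. We want a loss close to $\inf_iR_\kappa(\mathcal A_i)$, from not many more than $n$ samples.

**Example 1** Let $\mathcal X$ consist of $k$ copies of $[0,1]$, with $P$ uniform and $\mathcal Y=[0,1]$. Let $\mathcal F$ contain the functions that jump from $1/4$ to $3/4$ at one threshold in each copy. Bisection with randomized queries uses $n=\widetilde O(k)$ samples and satisfies
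$$R_{192}\le194\inf_{f\in\mathcal F}L(f)+\varepsilon$$
on every process (Appendix B.4). If we do not know which of $M$ measure-preserving parametrizations of $\mathcal X$ reveals this structure, we obtain a library of $M$ adaptive learners.

## 3 Assumptions

**Sampling** The measure $P$ is known. We may draw an independent sample of $\nu(x)$ at any point $x$, and may return to the same point.

**Unknown distribution** The set $\mathcal Y$ is compact and convex, with diameter at most $1$. There is no smoothness assumption, the noise may vary arbitrarily with $x$, and no bound depends on $d$.

**Library** We may run any learner on answers of our choice and read its densities $q_t$. Only samples of $\nu$ are counted, not computation. All maps are measurable.

## 4 Allocation algorithm

Let $h$ be the current predictor. Suppose that we could buy samples with intensity
$$m(x)=\frac n\theta\cdot\frac{\|h(x)-\mu(x)\|^2}{L(h)},$$
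which costs $n/\theta$ samples. If a learner requests samples with any intensity $G$ of total mass $n$, then
$$L\big(h;\{G>m\}\big)=\frac{\theta L(h)}n\int_{\{G>m\}}m\,dP\le\theta L(h).$$
Imputing its unserved requests should therefore add at most $\kappa\theta L(h)$ to its loss. For $\theta\ll1/\kappa$, a good learner then improves on $h$.

We cannot afford this design directly, since rejection sampling takes about $1/L(h)$ attempts per point. Instead, we build a substitute from the learners' own requests. This only requires estimating the error of $h$ on the sets where requests go unserved.

### 4.1 High-probability estimation of the reducible error

Fix an integer $N\ge3$, and numbers $\gamma\in(0,1/20]$ and $\ell\ge1$. A *probe* draws $X'_1,\dots,X'_N$ independently from $P$. It samples $k_j=\lceil32\ell N/(\gamma^2j)\rceil$ times at $X'_j$ and records the average $\bar Y_j$. Its total cost is $O(\gamma^{-2}\ell N\ln N)$. Define
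$$\widehat L(g;S)\stackrel{\rm def}=\frac1N\sum_{j=1}^N\mathbb I\Big\{X_j'\in S,\ \|\bar Y_j-g(X_j')\|^2\ge \frac jN\Big\}.$$

**Proposition 1** *Fix countably many pairs $(g_a,S_a)$ and numbers $x_a\ge1$ before drawing the probe. With probability at least $1-Ne^{-\ell}-2\sum_ae^{-x_a}$, for all $a$,*
$$\big|\widehat L(g_a;S_a)-L(g_a;S_a)\big|\le\gamma L(g_a;S_a)+\frac{5x_a}{\gamma N}.$$

The noise variance does not appear in the quantity being estimated. A noisy region that is already well predicted therefore looks uninteresting.

### 4.2 Replaying adaptive learners on one sample

A *cloud* is a Poisson process of points $(x,y,v)\in\mathcal X\times\mathcal Y\times\mathbb R_+$ with intensity $P(dx)\,\nu(x)(dy)\,dv$. We generate the coordinates $(x,v)$ ourselves. Given a *supply* $m:\mathcal X\to\mathbb R_+$, we buy the label $y$ only when $v\le m(x)$.

To *replay* a learner with supply $m$ and predictor $h$, start from $G_0=0$. When the learner announces $q_t$, let $\xi_t$ be the least $s$ such that the graph of $G_{t-1}+sq_t$ meets a point that this learner has not yet used. Call this point $(X_t,y_t,v_t)$, and set
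$$G_t=G_{t-1}+\xi_tq_t,\qquad S_t=\{G_t>m\}.$$
Since $v_t=G_t(X_t)$, the label was bought exactly when $X_t\notin S_t$. We answer $y_t$ in that case and $h(X_t)$ otherwise. We call $G_n$ the *demand* and $S_n$ the *unserved set*.

**Proposition 2 (after Popov and Teixeira [2015])** *Conditionally on the seed and on $(X_s,y_s,\xi_s)_{s<t}$, the variable $\xi_t$ is standard exponential and independent of $(X_t,y_t)$. The point $X_t$ has density $q_t$, and $y_t\sim\nu(X_t)$.*

Any number of learners can be replayed on the same cloud at no further sampling cost.

### 4.3 SHAred REplay driven by Curiosity (SHARE.C)

The inputs are $\kappa\ge1$, $\eta\in(0,1]$, $\delta\in(0,1)$ and $N\ge3$. Set
$$\gamma=\frac\eta{20},\qquad\theta=\frac\gamma\kappa,\qquad\Lambda=\ln(\kappa N),\qquad T=\Big\lceil\frac{6\Lambda^2}{\gamma\theta}\Big\rceil,$$
$$B=\Big\lceil4\ln\frac{3T}\delta\Big\rceil,\qquad\ell=\ln\frac{9NTB}\delta,\qquad b_i=\frac{5(\ell+\ln(1/\pi_i))}{\gamma N}.$$
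Only the finitely many learners with $b_i\le1$ are used. We define the confidence bounds
$$\overline L_i\stackrel{\rm def}=\frac{\widehat L+b_i}{1-\gamma},\qquad\underline L_i\stackrel{\rm def}=\frac{\widehat L-b_i}{1+\gamma}.$$

---

**Algorithm 1** The SHARE.C algorithm.

Start with any predictor $h$ and the density $q\equiv1$. Run at most $T$ epochs. In each epoch, repeat the following trial at most $B$ times.

1. Draw a fresh cloud and buy the labels under $m=16nq/\theta$.
2. Replay each $\mathcal A_i$ on this cloud, with a fresh seed, supply $m$ and predictor $h$. Record its output $g^i$, demand $G^i$ and unserved set $S^i$.
3. Draw a fresh probe.
4. *(Progress)* If some $i$ has $\overline L_i(g^i)\le(1-\gamma)\underline L_i(h)$, set $h\leftarrow g^i$ and $q\leftarrow1$, and end the epoch.
5. *(Curiosity)* Otherwise, if some $i$ has $\int G^idP\le4n$ and $\underline L_i(h;S^i)\ge\theta\,\overline L_i(h)$, set
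$$q\leftarrow\frac1{1+\theta/2}\Big(q+\frac\theta2\cdot\frac{G^i}{\int G^idP}\Big)$$
and end the epoch.

Return $h$ as soon as an epoch has $B$ trials with no update, or after epoch $T$.

---

Step 5 does not ask whether learner $i$ predicts well. It only asks whether that learner wanted more samples where $h$ is wrong.

## 5 Performance analysis of the SHARE.C algorithm

**Theorem 1 (Oracle inequality for SHARE.C)** *Under the assumptions of Section 3, for every library and every process, the following holds with probability at least $1-\delta$. SHARE.C uses*
$$O\Big(\frac{\kappa^2\ell^3}{\eta^3}\,n+\frac{\kappa\ell^5}{\eta^4}\,N\Big)$$
*samples, where $\ell=O(\ln\frac{\kappa N}{\eta\delta})$, and its output $\hat h$ satisfies*
$$L(\hat h)\le\inf_i\Big\{(1+\eta)R_\kappa(\mathcal A_i)+\frac{1300\,\kappa}\eta\cdot\frac{\ell+\ln(1/\pi_i)}N\Big\}.$$

For $M\ge2$ learners with equal weights and fixed $\kappa,\eta$, this gives
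$$L(\hat h)\le(1+\eta)\min_iR_\kappa(\mathcal A_i)+\varepsilon\quad\text{with}\quad\widetilde O\Big(n+\frac{\ln M}\varepsilon\Big)\text{ samples}.$$
The hidden factor is polylogarithmic in $\ln M$, $1/\varepsilon$ and $1/\delta$. Thus $e^{n\varepsilon}$ learners cost nearly the same as one. In Example 1 the cost is $\widetilde O(k+\ln(M)/\varepsilon)$.

The library may also contain every learner described in some prefix-free language, with $\pi_i=2^{-|i|}$ for a description of length $|i|$. The price of ignorance is then an additive $\widetilde O(|i|/\varepsilon)$. Dividing the budget according to the weights would cost a factor $2^{|i|}$.

The proof, in Appendix B, has three steps. Each progress update shrinks $L(h)$ by a fixed factor. Each curiosity update brings $q$ closer to the normalized squared error of $h$, by a fixed amount of Kullback–Leibler divergence. Finally, when no update occurs, the best learner was served almost entirely and still did not improve on $h$.

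For i.i.d. designs, the result can be stated without censors.

**Corollary 1 (Aggregation of designs)** *Let $K\ge1$. For each $i$, suppose we have a class $\mathcal F_i\subset L^2(P;\mathbb R^d)$, a density $q^i$ and an estimator with the following property. On every $\mathcal Y$-valued process, from $n$ i.i.d. points of density $q^i$, it returns with probability at least $1/2$ a predictor of loss at most $K\inf_{f\in\mathcal F_i}L(f)+\varepsilon_i$.*

*Apply SHARE.C with $\kappa=8K/\eta$ to the learners that draw $n+1$ points from $q^i$ and pass the first $n$, in random order, to their estimator. With probability at least $1-\delta$, the sample bound of Theorem 1 holds and*
$$L(\hat h)\le\inf_i\Big\{(1+\eta)^2\Big(K\inf_{f\in\mathcal F_i}L(f)+\varepsilon_i\Big)+O\Big(\frac{K(\ell+\ln(1/\pi_i))}{\eta^2N}\Big)\Big\}.$$

For instance, let $\mathcal Y=[0,1]$ and let $\mathcal F_i$ be a finite-dimensional linear space with orthonormal basis $(\varphi_a)$. Put $\psi_i=(\sum_a\varphi_a^2)^{1/2}$ and $Z_i=\int\psi_i\,dP$. Sample from $q^i=\psi_i/Z_i$, and estimate each coefficient by the average of $Y\varphi_a(X)/q^i(X)$ (cf. Chen et al. [2015]). The estimates are unbiased, and their variances sum to at most $Z_i^2/n$. After clipping to $[0,1]$, Markov's inequality gives the hypothesis with $K=1$ and $\varepsilon_i=2Z_i^2/n$. With $N=n$ we obtain, from $\widetilde O(n)$ samples,
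$$L(\hat h)\le\inf_i\Big\{(1+\eta)^2\inf_{f\in\mathcal F_i}L(f)+\widetilde O\Big(\frac{1+Z_i^2+\ln(1/\pi_i)}n\Big)\Big\}.$$
Each model is charged the variance of its own design. Here $Z_i^2\le P(\psi_i>0)\dim\mathcal F_i$, which can be far smaller than the passive term $\dim\mathcal F_i$.

We now turn to the limits. An algorithm *solves* a family of processes at accuracy $\varepsilon$ if, on each of them, it achieves loss at most $\varepsilon$ with probability at least $9/10$. In all three parts below, $\mathcal X$ is finite and $d=1$.

**Theorem 2 (Lower bounds)**

**(a) The additive term is necessary.** *Let $M\ge2$ be a power of two and let $\varepsilon\le1/144$. There are $M$ learners with budget $1$, and a family of processes on which $\min_iR_1(\mathcal A_i)=0$, such that solving the family at accuracy $\varepsilon$ takes $\Omega(\ln(M)/\varepsilon)$ samples.*

**(b) Region selection is not enough.** *Let $M\ge4$ and $\varepsilon=1/(20M)$. There are $M$ regions, $M$ learners that each draw $n=\lceil M\ln(2M)\rceil$ uniform points in one region, and a family of processes on which $\min_iR_1(\mathcal A_i)=0$, with the following property. An algorithm that can only request a uniform point in a region of its choice needs more than $M^{3/2}/4$ samples to solve the family at accuracy $\varepsilon$. Here $n+\ln(M)/\varepsilon=O(M\ln M)$.*

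**(c) Corollary 1 fails for adaptive learners.** *Let $H$ be a large enough perfect cube, $M=H^2$ and $\varepsilon=1/(32H)$. There are $M$ classes $\mathcal F_i$ and learners $\mathcal A_i$ with budget $n=O(H\ln H)$ such that, on every process, $\mathcal A_i$ achieves loss at most $2500\min_{f\in\mathcal F_i}L(f)$ with probability at least $1/2$. Yet solving the processes with mean in $\bigcup_i\mathcal F_i$ at accuracy $\varepsilon$ takes $\Omega(H^{10/9})$ samples. Here $n+\ln(M)/\varepsilon=O(H\ln H)$.*

Part (c) applies to all algorithms, including those that know the classes. Its learners tolerate any perturbation fixed in advance, but they rely on correlated queries that such a perturbation cannot anticipate. This is why the censor of Section 2 is allowed to see the seed.

## 6 Discussion

An agent that directs samples toward its reducible error does not need to know which exploration strategy suits its environment. Up to logarithmic factors, it pays the budget of one strategy plus the usual statistical price of naming it.

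The result has limits. It concerns the final integrated prediction error, rather than the cumulative allocation regret of Maillard [2012]. It saves samples but not computation, since every retained learner is run in every trial. We have not optimized the logarithmic factors or the dependence on $\kappa$.

By Theorem 2(b), the guarantee can fail for an agent that cannot choose its sampling points. It remains open what can be achieved in a Markov decision process, where returning to a state has a cost.

## References

- A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.
- A. Ali, R. Caruana, and A. Kapoor. Active learning with model selection. In *AAAI*, 2014.
- Y. Baram, R. El-Yaniv, and K. Luz. Online choice of active learning algorithms. *JMLR*, 5, 2004.
- A. Baranes and P.-Y. Oudeyer. R-IAC: Robust intrinsically motivated exploration and active learning. *IEEE Trans. Autonomous Mental Development*, 1(3), 2009.
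- V. Bhaskara and H. Wang. Curiosity-Critic: Cumulative prediction error improvement as a tractable intrinsic reward for world model training. arXiv:2604.18701, 2026.
- S. Chen, R. Varma, A. Singh, and J. Kovačević. A statistical perspective of sampling scores for linear regression. arXiv:1507.05870, 2015.
- A. K. Fermín and C. Ludeña. Probability bounds for active learning in the regression problem. arXiv:1212.4457, 2012.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- W.-N. Hsu and H.-T. Lin. Active learning by learning. In *AAAI*, 2015.
- J. Q. Li and A. R. Barron. Mixture density estimation. In *NIPS*, 1999.
- O.-A. Maillard. Hierarchical optimistic region selection driven by curiosity. In *NIPS*, 2012.
- S. Popov and A. Teixeira. Soft local times and decoupling of random interlacements. *J. European Mathematical Society*, 17(10), 2015.
- E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023.
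- J. Schmidhuber. Formal theory of creativity, fun, and intrinsic motivation (1990–2010). *IEEE Trans. Autonomous Mental Development*, 2(3), 2010.
- M. Sugiyama and N. Rubens. A batch ensemble approach to active learning with model selection. *Neural Networks*, 21(9), 2008.
- A. B. Tsybakov. Optimal rates of aggregation. In *COLT*, 2003.
- G. van Tulder and M. Loog. On the reusability of samples in active learning. arXiv preprint, 2022.
- S. W. Viteri, L. Gomezjurado Gonzalez, and C. Barrett. When do intrinsic rewards lead to exploration? arXiv:2610.02159, 2026.
- T. Zrnic and E. J. Candès. Active statistical inference. In *ICML*, 2024.

## A Technical details: Concentration and coupling

### A.1 Proof of Proposition 1

Put $\beta=\gamma/4$. Since $\mathcal Y$ has diameter at most $1$, we have $\mathbb E\|Y-\mu(x)\|^2\le1/2$ for $Y\sim\nu(x)$. By McDiarmid's inequality and a union bound, with probability at least $1-Ne^{-\ell}$, for all $j$,
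$$\|\bar Y_j-\mu(X'_j)\|\le\frac{1+\sqrt\ell}{\sqrt{2k_j}}\le\beta\sqrt{j/N}.\tag{1}$$

Fix a pair $(g,S)$ and its number $x$. Write $L=L(g;S)$ and $e=\|g-\mu\|^2\le1$. On the event (1), we have $Z^-\le N\widehat L(g;S)\le Z^+$, where
$$Z^\pm=\sum_{j=1}^N\mathbb I\big\{X_j'\in S,\ (1\mp\beta)^2j\le Ne(X_j')\big\}.$$
These are sums of independent Bernoulli variables. Since all $X'_j$ have law $P$, summing over $j$ inside the integral shows that their means satisfy
$$z^+\le\frac{NL}{(1-\beta)^2},\qquad z^-\ge\frac{NL}{(1+\beta)^2}-1 .$$

The Chernoff exponent $u\ln(u/z)-u+z$ is at least $(\sqrt u-\sqrt z)^2$. Hence, with probability at least $1-2e^{-x}$, both $\sqrt{Z^+}\le\sqrt{z^+}+\sqrt x$ and $\sqrt{Z^-}\ge\sqrt{z^-}-\sqrt x$. Using $2\sqrt{zx}\le\beta z+x/\beta$ and $x\ge1$, we get
$$Z^+\le(1+4\beta)NL+(1+1/\beta)x,\qquad Z^-\ge(1-3\beta)NL-(1+1/\beta)x .$$
Since $1+1/\beta\le5/\gamma$, a union bound over the pairs concludes the proof. □

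### A.2 Proof of Proposition 2

Let $\Pi$ be a cloud and $q$ a fixed density. The ratios $v/q(x)$ over points with $q(x)>0$ form a unit-rate Poisson process. Let $\xi$ be the smallest ratio, attained at the point $(X,Y,V)$. Let $\Pi'$ consist of the other points, each lowered by $\xi q(x)$.

For fixed $s$, the cloud has no point under the graph of $sq$ with probability $e^{-s}$. The points above that graph, lowered by $sq$, form a cloud independent of this event. Mecke's formula states that, for a Poisson process of intensity $\lambda$ and $F\ge0$,
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb EF(z,\Pi)\,\lambda(dz).$$
Applying it with the substitution $v=sq(x)$ gives, for every $F\ge0$,
$$\mathbb EF(X,Y,\xi,\Pi')=\int q(x)P(dx)\,\nu(x)(dy)\int_0^\infty e^{-s}\,\mathbb EF(x,y,s,\Pi)\,ds .$$
So $(X,Y)$, $\xi$ and $\Pi'$ are independent, the first two have the announced laws, and $\Pi'$ is a cloud.

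By induction, the unused points lowered by $G_{t-1}$ form a cloud independent of the seed and of $(X_s,y_s,\xi_s)_{s<t}$. These variables determine $q_t$, so the argument applies again at step $t$. □

## B Main bound

### B.1 Replays of stable learners

Call $r\ge0$ *admissible* for a learner if, for every $h$, $m$ and $c\ge0$, its replay satisfies
$$\mathbb P\big(L(h;S_n)\le c\ \text{ and }\ L(g)>r+\kappa c\big)\le1/2 .\tag{2}$$

**Lemma 1** *The stable loss $R_\kappa(\mathcal A)$ is admissible for $\mathcal A$.*

**Proof:** Consider the censor that draws its own standard exponentials $\xi_t$ and plays $S_t=\{\sum_{s\le t}\xi_sq_s>m\}$ as long as $L(h;S_t)\le c$. From the first violation onward, it keeps its previous set. This censor has cost $c$. By Proposition 2, the censored run and the replay can be coupled to agree until the first violation. The sets increase, so no violation occurs on the event $L(h;S_n)\le c$. The definition of $R_\kappa$ now gives (2). □

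### B.2 Proof of Theorem 1

We prove the theorem with any admissible numbers $r_i$ in place of $R_\kappa(\mathcal A_i)$. All losses are at most $1$, so we may assume that the infimum in the bound is below $1$. It is then attained at an index $\star$ with $b_\star\le1$.

**Step 1. Confidence bounds.** In each trial, condition on everything that precedes the probe. Apply Proposition 1 to $(h,\mathcal X)$ with $x=\ell$, and to $(h,S^i)$ and $(g^i,\mathcal X)$ with $x=\ell+\ln(1/\pi_i)$. The failure probability is at most $(N+6)e^{-\ell}\le\delta/(3TB)$.

So there is an event $\Omega$ of probability at least $1-\delta/3$ on which, in all trials, for all $i$ and for each of these three pairs,
$$(1-2\gamma)L-2b_i\le\underline L_i\le L\le\overline L_i\le(1+3\gamma)L+3b_i .\tag{3}$$

**Step 2. There are few updates on $\Omega$.** A progress update multiplies $L(h)$ by at most $1-\gamma$. It also requires $L(h)\ge\overline L_i(g^i)\ge b_i\ge1/N$. Hence there are at most $1+\Lambda/\gamma$ progress updates.

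Now fix $h$. A curiosity update implies
$$L(h;S^i)\ge\theta L(h)\qquad\text{and}\qquad L(h)\ge\theta b_i\ge\frac1{\kappa N}.$$
Introduce the probability density $\bar e=\|h-\mu\|^2/L(h)$ and the potential
$$\Phi(q)=\int\bar e\,\ln q\;dP .$$
Initially $\Phi(1)=0$. By Jensen's inequality, every probability density $q$ satisfies
$$\Phi(q)\le\ln\int\bar e\,q\,dP\le\ln\frac1{L(h)}\le\Lambda .$$

On $S^i$ we have $G^i>16nq/\theta$, while $\int G^idP\le4n$. The updated density is therefore at least $q\,(1+2\,\mathbb I_{S^i})/(1+\theta/2)$ everywhere. So $\Phi$ increases by at least
$$\theta\ln3-\ln(1+\theta/2)\ge\theta/2 .$$
Each predictor thus undergoes at most $2\Lambda/\theta$ curiosity updates. The total number of updates is at most
$$1+\frac\Lambda\gamma+\Big(2+\frac\Lambda\gamma\Big)\frac{2\Lambda}\theta<T .$$
On $\Omega$, the algorithm therefore ends with an epoch of $B$ trials and no update.

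**Step 3. The last epoch contains a favorable trial.** Put $c=2\theta L(h)+3b_\star$, which is determined before the trial. Call the trial *favorable* if $\int G^\star dP\le4n$ and the event in (2) does not occur for $\mathcal A_\star$, $r_\star$ and this $c$.

The integral $\int G^\star dP=\sum_t\xi_t$ has mean $n$. By Markov's inequality and (2), each trial is favorable with conditional probability at least $1/4$. The probability that some epoch has $B$ unfavorable trials is at most $T(3/4)^B\le\delta/3$.

**Step 4. The loss.** On $\Omega$, consider a favorable trial with no update. The curiosity test fails for $\star$, so (3) gives
$$(1-2\gamma)L(h;S^\star)-2b_\star<\theta(1+3\gamma)L(h)+3\theta b_\star .$$
Since $\theta\le\gamma\le1/20$, it follows that $L(h;S^\star)\le c$. The trial is favorable, so
$$L(g^\star)\le r_\star+\kappa c=r_\star+2\gamma L(h)+3\kappa b_\star .$$
The progress test also fails, so (3) gives
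$$(1-3\gamma)L(h)\le(1+3\gamma)L(g^\star)+5b_\star .$$
Combining the last two displays, $(1-6\gamma)L(h)\le(1+3\gamma)r_\star+9\kappa b_\star$. Hence
$$L(h)\le(1+\eta)r_\star+13\kappa b_\star,$$
which is the announced bound.

**Step 5. The number of samples.** Since $q$ is always a probability density, the number of labels bought from each cloud is, given the past, Poisson with mean $16n/\theta$. By a Chernoff bound, their total exceeds $32nTB/\theta$ with probability at most $e^{-B}\le\delta/3$. Each probe costs $O(\ell^2N/\eta^2)$ samples, and $TB=O(\kappa\ell^3/\eta^2)$. A union bound over Steps 1, 3 and 5 completes the proof. □

### B.3 Proof of Corollary 1

Fix $i$ and put $\rho=K\inf_{f\in\mathcal F_i}L(f)+\varepsilon_i$. By Appendix B.2, it suffices to show that $(1+\eta)\rho$ is admissible.

Let $\Gamma_t=\xi_1+\dots+\xi_t$, and condition on $\Gamma_{n+1}$. This determines the unserved set $S=\{\Gamma_{n+1}q^i>m\}$. The variables $\Gamma_1,\dots,\Gamma_n$ are now the order statistics of $n$ independent uniform variables on $[0,\Gamma_{n+1}]$. By Proposition 2, they are independent of the i.i.d. pairs $(X_t,y_t)$.

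After shuffling, the estimator therefore receives $n$ i.i.d. observations with design $q^i$ from the process
$$\nu'(x)=\lambda(x)\nu(x)+(1-\lambda(x))\,\delta_{h(x)} .$$
Here $\lambda=m/(\Gamma_{n+1}q^i)$ on $S$, and $\lambda=1$ elsewhere. The mean $\mu'$ of this process satisfies $\|\mu'-\mu\|_P^2\le L(h;S)$.

Suppose that $L(h;S)\le c$, and apply the hypothesis to $\nu'$. With conditional probability at least $1/2$,
$$\|g-\mu\|_P\le\sqrt c+\Big(K\big(\inf_{f\in\mathcal F_i}\|f-\mu\|_P+\sqrt c\big)^2+\varepsilon_i\Big)^{1/2}\le\sqrt\rho+2\sqrt{Kc}.$$
Squaring gives $L(g)\le(1+\eta)\rho+8Kc/\eta$, which proves (2). □

### B.4 Stability in Example 1

In each copy of $[0,1]$, the learner keeps an interval, initially the whole copy, and repeats the following $J$ times. It draws $\lceil32\ln(4kJ)\rceil$ uniform points in the middle third. It drops the right third if the average answer exceeds $1/2$, and the left third otherwise. At the end it places the threshold anywhere in the remaining interval.

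Fix $f\in\mathcal F$ and a censor of cost $c$. Let $\mu_t$ equal $h$ on $S_t$ and $\mu$ elsewhere. By the Hoeffding–Azuma inequality, with probability at least $1/2$, all $kJ$ batch averages are within $1/8$ of the averages of their conditional means. We work on this event.

Suppose that, in some copy, the threshold of $f$ is dropped after sampling a middle third $I$. Then $f$ is constant on $I$, and the batch average is at least $1/4$ away from that constant. So for some step $t$ of the batch,
$$\frac{P(I)}{64}\le\int_I(\mu_t-f)^2dP\le2L(f;I)+2L(h;S_n\cap I).$$
This copy contributes at most $3P(I)/4$ to $\|g-f\|_P^2$. A copy whose threshold is never dropped contributes at most $(2/3)^J/(4k)$. Summing over the copies,
$$\|g-f\|_P^2\le96\big(L(f)+c\big)+(2/3)^J/4 .$$
Thus $L(g)\le194L(f)+192c+(2/3)^J$, and it remains to take $J=\lceil\log_{3/2}(1/\varepsilon)\rceil$. □

## C Lower bounds

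In each part, $Q$ is the number of samples available to the algorithm.

### C.1 Proof of Theorem 2(a)

This is Assouad's argument. Let $M=2^D$, let $P$ be uniform on $\{1,\dots,D\}$, and put $a=3\sqrt\varepsilon\le1/4$. For $\sigma\in\{\pm1\}^D$, let $\nu_\sigma(x)$ be Bernoulli with mean $1/2+a\sigma_x$. Learner $\sigma$ ignores its data and returns this mean function, so its stable loss on $\nu_\sigma$ is zero.

Let $N_x$ count the samples at $x$. The divergence between the laws of the transcript under $\sigma$, and under $\sigma$ with coordinate $x$ flipped, is at most $22a^2\,\mathbb E_\sigma N_x$. Estimate $\sigma_x$ by the sign of $g(x)-1/2$. By Pinsker's and Jensen's inequalities, for uniform $\sigma$ the expected fraction of wrong signs is at least
$$\tfrac12\big(1-\sqrt{11a^2Q/D}\big).$$
This is at least $1/4$ when $Q\le D/(44a^2)$. In that case, with probability at least $1/7$, at least one eighth of the signs are wrong, and $L(g)\ge a^2/8>\varepsilon$. □

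### C.2 Proof of Theorem 2(b)

Let $P$ be uniform on an $M\times M$ grid, whose rows are the regions, and let $\mathcal Y=[0,1]$. Under $\nu_{i,y}$, row $i$ deterministically returns the bits $y\in\{0,1\}^M$. All other points return fresh fair bits.

Learner $i$ samples uniformly in row $i$. It predicts the last answer at each point it has seen, and $1/2$ elsewhere. With probability at least $1/2$ it sees the whole row, and then its loss is at most $L(h;S_n)$. So $R_1(\mathcal A_i)=0$ on $\nu_{i,y}$.

Given an output $g$, let $\hat\imath$ be the row on which $g-1/2$ has the largest norm. If $L(g)\le\varepsilon$, then $\hat\imath=i$, because $2\sqrt\varepsilon<1/(2\sqrt M)$.

Let $E_i$ be the event that $\hat\imath\ne i$ and no point of row $i$ is drawn twice. For uniform $y$, this event has the same probability under $\nu_{i,y}$ as under the process that returns fair bits everywhere. Under that process, and for uniform $i$, we have three bounds:

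- $\hat\imath=i$ with probability $1/M$;
- row $i$ is selected more than $\sqrt M/2$ times with probability at most $2Q/M^{3/2}$;
- its first $\lfloor\sqrt M/2\rfloor$ draws contain a repetition with probability at most $1/8$.

For $Q\le M^{3/2}/4$, these sum to at most $7/8$. So the algorithm fails with probability at least $1/8$ on some $\nu_{i,y}$. □

### C.3 Proof of Theorem 2(c)

Each function below displays the same bits twice: faintly at known points, and loudly at hidden points. Products of certain triples of faint bits encode the hiding places. The index of the class says which triples to read.

**Step 1. The classes.** Let $H=k^3$ and $\mathcal Y=[-1/2,1/2]$. Split $I=\{1,2,3\}\times\mathbb Z_H$ into $k$ blocks of size $3k^2$, and write $\beta(u)$ for the block of $u$. The space $\mathcal X$ contains:

- a *faint* point $u$ of mass $k^2/(6H^2)$ for each $u\in I$;
- a *loud* point $(u,r)$ of mass $1/(6H^2)$ for each $u\in I$ and $r\in\{1,\dots,H\}$;
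- one point carrying the remaining mass, where all the functions below vanish.

For a *pointer* $p\in\{1,\dots,H\}^k$ and bits $y\in\{\pm1\}^I$, define
$$f_{p,y}(u)=\frac{y_u}{2k},\qquad f_{p,y}(u,r)=\frac{y_u}2\,\mathbb I\{r=p_{\beta(u)}\}.$$
The support has $6H$ points. Each contributes $w=1/(24H^2)$ to $\|f_{p,y}\|_P^2$.

Choose signs $\chi_j(p)$, for $j\in\mathbb Z_H$, with two properties.

- **(C1)** If $p\ne p'$, then $\chi_j(p)\ne\chi_j(p')$ for at least $H/3$ indices $j$.
- **(C2)** Let $D$ be a product set of pointers with $|D|\ge4^k$, and let $J\subset\mathbb Z_H$ with $|J|\le k$. Then $(\chi_j(p))_{j\in J}$ takes each sign pattern on at least a fraction $2^{-|J|-1}$ of $D$.

Independent uniform signs violate (C1) with probability at most $H^{2k}e^{-H/18}$, by Hoeffding's inequality. They violate (C2) with probability at most $2^{kH}3^He^{-2^k/8}$, by Chernoff's inequality. So such signs exist for large $k$.

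A *key* $i=(i_1,i_2)\in\mathbb Z_H^2$ partitions $I$ into the triples $\{(1,j),(2,j+i_1),(3,j+i_2)\}$, for $j\in\mathbb Z_H$. Let $\mathcal F_i$ contain those $f_{p,y}$ for which the product of $y$ over the $j$-th triple is $\chi_j(p)$, for all $j$.

**Step 2. Each class is agnostically learnable.** Let $C$ be a large absolute constant. To *read* a point means to take the sign of an average of samples there. Learner $\mathcal A_i$ proceeds as follows.

1. It draws $\lceil Ck\ln k\rceil$ independent uniform indices $j$. For each, it reads the three faint points of the $j$-th triple, with $40k^2$ fresh samples per point, and multiplies the three signs.
2. It chooses the pointer $\hat p$ for which $\chi_j(\hat p)$ agrees with the most products.
3. It reads each $\hat y_u$ at $(u,\hat p_{\beta(u)})$ with $\lceil C\ln k\rceil$ samples, and returns $g=f_{\hat p,\hat y}$.

The budget is $O(H\ln H)$. Take any process, let $f=f_{p,y}$ minimize $L$ over $\mathcal F_i$, and put $\Delta=L(f)$. If $\Delta\ge Hw/100$, then always $\|g-f\|_P^2\le24Hw\le2400\Delta$.

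Otherwise, call a point in the support of $f$ *spoiled* if $|\mu-f|>|f|/2$ there. There are at most $4\Delta/w<H/25$ spoiled points. An unspoiled faint point is misread with probability at most $0.01$. So each product differs from $\chi_j(p)$ with probability at most $0.07$. By (C1), for each $p'\ne p$, it differs from $\chi_j(p')$ with probability at least $0.26$.

Hoeffding's inequality and a union bound over the $H^k$ pointers give $\hat p=p$ with probability at least $3/4$. Given this, all unspoiled loud points are read correctly with probability at least $3/4$. Then $\|g-f\|_P^2\le4w\cdot4\Delta/w=16\Delta$.

In both cases, $L(g)\le2500\Delta$ with probability at least $1/2$.

**Step 3. Learning the union requires finding the loud bits.** Let $\nu_{p,y}$ have mean $f_{p,y}$ and be deterministic outside the faint points. At a faint point $u$, it returns $y_u/2$ with probability $1/k$, and $0$ otherwise. A block is *found* when a loud query in it returns a nonzero value. At that moment we reveal all the bits of the block, which can only help the algorithm.

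Call $\{(u,r):\beta(u)=\beta\}$ the $r$-th row of block $\beta$. After the algorithm returns $g$, we make one extra query in each block, in the row on which $g$ has the largest norm.

On the true row, $f_{p,y}$ has squared norm $e_0=3k^2w=1/(8kH)$. Let $s$ be the norm of $g$ on that row. If the extra query misses, the block contributes at least $(\sqrt{e_0}-s)^2+s^2\ge e_0/2$ to the loss. So $L(g)\le1/(32H)$ implies that at least $k/2$ blocks are found.

From now on, assume that $Q'=Q+k\le k^{10/3}/208$.

**Step 4. A reference experiment.** Under $\mathbb P_0$, let $i$, $p$ and $y$ be independent and uniform. Let $W$ count the blocks that are found or receive more than $H/2$ loud queries. At most $2Q'/H$ blocks are of the second kind. A query in an unfound block with at most $H/2$ earlier loud queries finds it with conditional probability at most $2/H$. Thus $\mathbb E_0W\le4Q'/H$.

Let $A\subset I$ index the revealed bits. Then
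$$\mathbb E_0|A|\le Q'/k+3k^2\,\mathbb E_0W\le13Q'/k .$$
By Markov's inequality, for large $k$, each of the events $\{W\ge k/2\}$ and $\{|A|>k^{7/3}/2\}$ has probability at most $1/8$.

Let $J$ index the triples of key $i$ that lie entirely in $A$. Under $\mathbb P_0$ the key is independent of the transcript, so $\mathbb E_0[\,|J|\mid A\,]\le|A|^3/H^2$. This is at most $k/8$ when $|A|\le k^{7/3}/2$. Applying Markov's inequality once more,
$$\mathbb P_0(E)\ge5/8,\qquad\text{where }E=\{W<k/2,\ |J|\le k\}.$$

**Step 5. Change of measure.** Under $\mathbb P_1$, let $i$ and $p$ be independent and uniform, and let $y$ be uniform subject to $f_{p,y}\in\mathcal F_i$. Then
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{j\in\mathbb Z_H}2\,\mathbb I\{\text{the product of $y$ over triple $j$ equals }\chi_j(p)\}.$$

Under $\mathbb P_0$, condition on the key and the transcript, including the algorithm's seed. The pointer is then uniform on the product set $D$ consistent with the loud answers. The bits outside $A$ are uniform and independent, and independent of $p$.

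The triples are disjoint, so the factors with $j\notin J$ integrate to $1$. The conditional expectation of the density is therefore $2^{|J|}$ times the fraction of $p\in D$ whose signs match the revealed products on $J$.

On $E$ we have $|J|\le k$ and $|D|\ge(H/2)^{k/2}\ge4^k$. By (C2), this conditional expectation is at least $1/2$. Hence $\mathbb P_1(E)\ge5/16$.

By Step 3, $L(g)>\varepsilon$ on $E$. So the algorithm fails with probability at least $5/16$ on some process with mean in $\bigcup_i\mathcal F_i$. Solving this family therefore requires $Q>k^{10/3}/208-k=\Omega(H^{10/9})$. □
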